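# Exact 0-1 loss linear classification in linear time on smoothed data

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a hyperplane that misclassifies as few as possible of $N$ labelled points in $\mathbb R^D$ is NP-hard. Since the 1980s the best general bound has been $O(N^D)$. We show that the dimension can be removed from the exponent of $N$ once the features carry a little noise.

Let an adversary choose the points and their labels, and let each point then be perturbed by Gaussian noise of standard deviation $\sigma$. For every fixed $D$ and $\sigma$, our algorithm runs in expected time $O(N)$ and, with probability at least $1-1/N$, returns an exact minimizer of the 0-1 loss of the perturbed data. For general $D$ and $\sigma\ge 1/N$ it takes expected time $N\sigma^{1-D}(D\log N)^{O(D)}$. We assume nothing about margins, the optimal error, or the shape of the classes. The proof rests on an isolation theorem: at every scale, only polylogarithmically many cells of the dual space come close to the optimum.

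Two reductions mark the limits of the result. A dependence on $1/\sigma$ with an exponent free of $D$ would make Clique fixed-parameter tractable. A comparably fast algorithm that never errs would give a subexponential attack on Learning With Errors, even if it were fast only on pure noise.

## 1 Introduction

A linear classifier is one of the few models that a person can inspect in full, and when its predictions matter we would like to have the best one. A hyperplane with the fewest training errors has, with high probability, test error within $O(\sqrt{D\log N/N})$ of the best hyperplane (Vapnik, 1999). Minimizers of the hinge or logistic loss carry no such guarantee in general. The same optimization problem defines the maximum score estimator of econometrics (Manski, 1975).

The obstacle is computational. The 0-1 loss linear classification problem (0-1 LCP) is NP-hard (Johnson and Preparata, 1978). Nguyen and Sanner (2013) attacked it by branch-and-bound and by combinatorial search. He and Little (2023), whose paper is our starting point, developed incremental cell enumeration (ICE), which examines all hyperplanes through $D$ data points in $O(N^{D+1})$ time. They name the dependence of this exponent on $D$ as the main drawback of their method.

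For $D\ge2$, constructing the dual arrangement gives $O(N^D)$ (Edelsbrunner et al., 1986; Dobkin et al., 1996). Munteanu et al. (2026) show that this exponent is optimal in the worst case under the affine degeneracy conjecture. Faster exact algorithms exist when the optimum makes few errors (Matoušek, 1995; Chan, 2005). An additive error $\varepsilon N$ can be reached in time $O(N)+\tilde O(\varepsilon^{-D})$ (Matheny and Phillips, 2021), but exactness needs $\varepsilon<1/N$.

The hard instances place their points with great precision, whereas measured data are noisy. This suggests the following question.

> *On noisy data, must the exponent of $N$ grow with the dimension if we insist on the exact optimum?*

We answer it in the smoothed model of Spielman and Teng (2004). Earlier smoothed analyses of halfspaces treat separable data (Blum and Dunagan, 2002) or approximate learning (Kane et al., 2013; Chandrasekaran et al., 2024). We know of no earlier exact algorithm in this model whose exponent is independent of $D$. Our contributions are as follows.

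- **Exact classification in linear time.** For fixed $D$ and $\sigma$, the smoothed 0-1 LCP is solved with high probability in expected time $O(N)$ (Theorem 4). The general bound $N\sigma^{1-D}(D\log N)^{O(D)}$ meets the worst-case bound $N^D$ at $\sigma=1/N$, up to logarithms.
- **An isolation theorem for the 0-1 loss.** Cut a small box of the dual space into cells that are each crossed by about $r$ data hyperplanes. Whatever the labels, in expectation only polylogarithmically many cells contain a classifier within about $\sqrt r$ errors of the best in the box (Theorem 1).
- **Other data and other models.** The method extends to i.i.d. samples with smooth log-densities, to polynomial decision boundaries in graph form, and to Tukey depth (Corollaries 1 and 2).
- **Finding the optimum is easier than certifying it.** Under standard hypotheses, the exponent of $1/\sigma$ must grow with $D$ (Theorem 5), and the small error probability cannot be removed (Theorem 6). The second result applies to every always-correct method, including branch-and-bound and mixed-integer programming.

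Our search is modelled on adaptive methods for maximizing a one-dimensional random walk or Brownian path (Odlyzko, 1995; Grill et al., 2018). Grill et al. also count near-optimal cells, using Brownian meanders. Ota (2026) bounds the spread of the near-maximizers of Gaussian processes with drift. Isolation by random perturbation goes back to Mulmuley et al. (1987), and to Beier and Vöcking (2006) in smoothed analysis. Our objective is multidimensional, is not Gaussian, and has an unknown adversarial drift. We remove the drift with a polynomial surrogate, and we count cells by reflecting data points.

Section 2 develops the theory and the algorithm. Section 3 gives the lower bounds, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2 Theory

### 2.1 Problem definition

A dataset consists of $N\ge2$ points $x_n\in\mathbb R^D$ with labels $l_n\in\{-1,1\}$. Write $\bar x=(x,1)$. The 0-1 LCP asks for a minimizer over $w\in\mathbb R^{D+1}$ of

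$$E_{\text{0-1}}(w)=\sum_{n=1}^N\mathbf 1[\,l_n\,w\cdot\bar x_n\le0\,].$$

A point on the hyperplane counts as an error.

**Definition 1.** *Smoothed dataset.* A dataset is *$\sigma$-smoothed* if $x_n=a_n+\sigma g_n$, where the centres $a_n\in[-1,1]^D$ and the labels are fixed arbitrarily, and the $g_n$ are independent standard Gaussian vectors.

The algorithm is given the $x_n$, the $l_n$ and $\sigma$, but not the centres. By conditioning, the model includes a sample from any labelled distribution on the cube, observed with Gaussian measurement error.

We count arithmetic operations and comparisons on a real RAM. For the $O(N)$ bound we also allow rounding to $O(\log N)$-bit integers, to place points in bins. Our algorithms are deterministic, and probabilities refer to the data. We write $\log$ for $\log_2$.

### 2.2 Local problems and their cells

In the dual space a classifier is a point and a data item is a hyperplane. We will divide that space into boxes slightly smaller than the noise. The offset of a dual hyperplane that passes near such a box has an almost flat density. The next definition records this situation after rescaling.

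**Definition 2.** *Local problem.* Let $W=[-1,1]^d$. There are $M\le N$ items, each with a fixed label $l_n$, a fixed vector $v_n\in\mathbb R^d$ with $\|v_n\|_1\le1/3$, and a random offset $t_n\in[-1,1]$. The offsets are independent. On $[-1,1]$ their densities satisfy

$$1/8\le p_n\le2,\qquad |p_n-q_n|\le N^{-1/2}, \tag{1}$$

for some polynomials $q_n$ of degree at most $k$. The task is to minimize over $W$

$$L(w)=\sum_n\mathbf 1[\,l_n(t_n-v_n\cdot w)\le0\,].$$

The algorithm knows $k$ but not $p_n$ or $q_n$. All logarithmic factors are collected in one integer

$$\Lambda\ge\max\{1024,\;k+1,\;8d\ln(48dN)\}. \tag{2}$$

Put $\Delta(z)=\sum_n|v_n\cdot z|$. By (1), $\Delta(w-w')$ is within a constant factor of the expected number of items on which $w$ and $w'$ disagree. We choose coordinates suited to this distance. For a basis $B=(b_1,\dots,b_d)$, write $|z|_B=\|B^{-1}z\|_\infty$ and $\gamma_n=\sum_j|v_n\cdot b_j|$.

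**Lemma 1.** *Adapted basis. From the $v_n$ alone, in time $(M+1)\Lambda^{O(d)}$, one can compute a basis $B$ such that for all $z$,*

$$|v_n\cdot z|\le\gamma_n|z|_B,\qquad\sum_n\gamma_n\le d,\qquad|z|_B\le4\big(\Delta(z)+\|z\|_1\big). \tag{3}$$

Let $r_0$ be the power of two in $[6dN,12dN)$. By (3), $|w|_B<r_0$ on $W$.

**Definition 3.** *Cells.* For $r\in\{1,2,4,\dots,r_0\}$, a *cell of size $r$* is a nonempty set $P=W\cap B(C)$, where $C$ is a closed cube of the grid $r\mathbb Z^d$. Cells are indexed by their cubes. Each cell is a polytope with $4d$ constraints, and we fix one of its vertices $w_P$. The *conflict list* of a unit cell $P$ is

$$C_P=\{n:|t_n-v_n\cdot w_P|\le\gamma_n\}.$$

The cells and the points $w_P$ do not depend on the offsets. Items outside $C_P$ are classified in the same way throughout the unit cell $P$. The total number of cells is at most

$$2(2r_0)^d\le(48dN)^d\le e^{\Lambda/8}. \tag{4}$$

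### 2.3 A polynomial surrogate and the isolation theorem

Across a cell of size $r$, the expected loss can change by about $r$, while the random fluctuation is only about $\sqrt r$. To compare cells at the finer of these two scales, we estimate the expected loss from the data. Let $\pi_j$ be the Legendre polynomials, normalized by $\pi_j(1)=1$, and define

$$\mathcal K(t,s)=\sum_{j=0}^k(j+\tfrac12)\pi_j(t)\pi_j(s),\qquad S(w)=\sum_nl_n\int_0^{v_n\cdot w}\mathcal K(t_n,s)\,ds.$$

The *surrogate* $S$ is an explicit polynomial in $w$ of degree at most $\Lambda$.

**Lemma 2.** *Surrogate lemma. With probability at least $1-e^{-\Lambda/2}$, both of the following hold.*

1. *On every cell of size $r$, any two values of $L-S$ differ by at most $5\Lambda^3\sqrt r$.*
2. *Every unit cell has $|C_P|\le2\Lambda$.*

So one evaluation of $L$, together with the minimum of a polynomial, determines the minimum of $L$ on a cell to within about $\sqrt r$. The next theorem shows that this accuracy rules out nearly every cell.

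**Theorem 1.** *Isolation theorem. In any local problem and for every size $r$, the expected number of cells $P$ of size $r$ with*

$$\min_PL\le\min_WL+\Lambda^4\sqrt r$$

*is at most $\Lambda^{15d}$.*

The idea of the proof is to take a nearly optimal cell $P$ and move a few narrowly misclassified items to the correct side of $w_P$. This barely changes the law of the data, yet it forces the optimum to lie near $P$. Hence $P$ is hardly more likely to be nearly optimal than to be near the optimum, and only a few cells can be near the optimum at once.

### 2.4 Surrogate cell refinement (SCR) algorithm

**Algorithm 1: SCR for a local problem**

1. Compute $B$ and $S$. Set $r\leftarrow r_0$, and let $\mathcal A$ be the set of cells of size $r_0$.
2. For each $P\in\mathcal A$, compute a number $s_P$ with $|s_P-\min_PS|\le1$, and set
$$\operatorname{score}(P)=L(w_P)-S(w_P)+s_P.$$
3. Delete from $\mathcal A$ every cell whose score exceeds the smallest score by more than $12\Lambda^3\sqrt r$.
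4. If $r>1$, replace each cell of $\mathcal A$ by its subcells of size $r/2$, halve $r$, and go to step 2.
5. On each remaining cell with $|C_P|\le2\Lambda$, minimize $L$ by enumerating combinations from its conflict list. Return the best point found, or $0$ if there is none.

Step 5 is an exhaustive search in the spirit of ICE, applied to $O(\Lambda)$ items in place of $N$.

**Theorem 2.** *Local classification theorem. SCR returns a minimizer of $L$ with probability at least $1-e^{-\Lambda/2}$. It examines $\Lambda^{O(d)}$ cells in expectation. The preprocessing, and each cell, take time $(M+1)\Lambda^{O(d)}$.*

We now assemble local problems into a global one. Only one coordinate of the data needs to be random.

**Definition 4.** *Regular point.* Let $0<\tau\le1$. A number $y$ is *$(\tau,k)$-regular* for a density $p$ on $\mathbb R$ if $p(y)>0$ and, on $[y-\tau,y+\tau]$,

$$p(y)/2\le p\le2p(y),\qquad|p-q|\le p(y)/\sqrt N$$

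for some polynomial $q$ of degree at most $k$.

**Theorem 3.** *Noisy threshold theorem. Fix arbitrary $u_n\in[-1,1]^d$ and labels $l_n$ for $n\le N$. Let the $y_n$ be independent with densities $p_n$, and let $\mathcal G$ be the event that each $y_n$ is $(\tau,k)$-regular for $p_n$. Consider the problem of minimizing*

$$\sum_n\mathbf 1[\,l_n(y_n-u_n\cdot w)\le0\,]\qquad\text{over }w\in[-1,1]^d.$$

*There is an algorithm that, given $\tau$, $k$ and $\beta\le1/2$, has $\Pr(\mathcal G\text{ holds and the output is not optimal})\le\beta$. Its running time $T$ satisfies $\mathbb E[T\mathbf 1_{\mathcal G}]\le T_0$, and always $T\le N^dT_0$, where*

$$T_0=N\tau^{-d}\Lambda^{O(d)},\qquad\Lambda=O\big(k+d\log(dN/(\tau\beta))\big).$$

*If every $u_n$ has last coordinate $1$, one can take $T_0=(N\tau+1)\tau^{-d}\Lambda^{O(d)}$.*

Our main result follows.

**Theorem 4.** *Smoothed 0-1 loss linear classification theorem. Let $1/N\le\sigma\le1$ and $0<\beta\le1/2$. There is an algorithm that, on every $\sigma$-smoothed dataset, returns a global minimizer of $E_{\text{0-1}}$ with probability at least $1-\beta$, in expected time*

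$$N\,\sigma^{1-D}\,\big(D\log(N/\beta)\big)^{O(D)}.$$

*If $D$, $\sigma$ and $c>0$ are fixed and $\beta=N^{-c}$, it can be implemented in expected time $O(N)$.*

### 2.5 Smooth densities and non-linear classification

In this subsection the dimension is fixed, $\tilde O$ hides powers of $\log N$, and the error probability is at most $1/N$.

**Corollary 1.** *Smooth densities. Let the labelled points be i.i.d., with class-conditional densities $e^{-V_+}$ and $e^{-V_-}$ on $\mathbb R^D$, and with $\Pr(\|x\|>R)\le Ce^{-R/C}$ for a known constant $C$. Suppose $V_\pm\in C^s$ for a fixed $s\ge1$, and that their partial derivatives of orders $1,\dots,s$ are bounded by a known polynomial in $\|x\|$. Then the 0-1 LCP is solved in expected time $\tilde O(N^{1+(D-1)/(2s)})$.*

Nondegenerate Gaussian mixtures satisfy the hypothesis for every $s$, as do logistic and probit models with nondegenerate Gaussian covariates. For them the time is $O(N^{1+\eta})$ for every $\eta>0$.

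**Corollary 2.** *Polynomial graphs and Tukey depth. Consider a $\sigma$-smoothed dataset with $D\ge2$ and $1/N\le\sigma\le1$.*

1. *Fix $K\ge1$ and put $G=\binom{D-1+K}{K}$. An optimal classifier of the form $\pm\operatorname{sign}(x_D-q(x_1,\dots,x_{D-1}))$, with $\deg q\le K$ and coefficients in $[-1,1]$, is found in expected time $\tilde O(N\sigma^{-G})$.*
2. *The Tukey depth of the origin, $\min_{w\ne0}\#\{n:w\cdot x_n\le0\}$, is found in expected time $\tilde O(N\sigma^{1-D})$.*

## 3 Lower bounds

Theorem 4 pays a factor $\sigma^{1-D}$ and may occasionally err. We give evidence that both features are necessary. The reductions run on the same machine model, with the ability to sample Gaussian and discrete random variables.

**Dependence on the noise level.** Maximum feasible subsystem is W[1]-hard with respect to the dimension (Giannopoulos et al., 2009). We need a reduction that tolerates noise of inverse polynomial size, with an exponent independent of $D$. Ours uses close pairs of oppositely labelled points, as in Munteanu et al. (2026).

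**Theorem 5.** *Noise lower bound. Suppose an algorithm solves the 0-1 LCP with probability at least $0.9$ on every $\sigma$-smoothed dataset with $1/N\le\sigma\le1$, in expected time $f(D)(N/\sigma)^{g(D)}$. Then $k$-Clique on $m$ vertices has a bounded-error randomized algorithm with running time $f(k+1)\,m^{O(1+g(k+1))}$.*

Thus a bounded $g$ would make Clique fixed-parameter tractable by a randomized algorithm, and $g(D)=o(D)$ would solve it with exponent $o(k)$.

**Certified optimality.** Call an algorithm *always correct* if on every input, whenever it halts, it returns a minimizer of $E_{\text{0-1}}$. Call a dataset *pure noise* if its points are standard Gaussian and its labels are fair coins, all independent.

The Learning With Errors problem (LWE; Regev, 2009) has a dimension $m$ and a modulus $2\le q\le m^{O(1)}$. Given independent samples, one must tell uniform pairs $(a,b)\in\mathbb Z_q^m\times\mathbb Z_q$ from pairs with $a$ uniform and $b=a\cdot s+e\bmod q$. We take an integer secret with $\|s\|_1\le q/100$, and errors with $\Pr(|e|\le q/100)\ge0.99$. With high probability this covers the usual normal form, in which the secret is drawn from the error distribution (Applebaum et al., 2009), for example with Gaussian width $m$ and $q\approx m^3$. The exponential LWE hypothesis says that such instances cannot be solved in time $2^{o(m)}$.

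**Theorem 6.** *Certification lower bound. Suppose an always-correct algorithm has expected time at most $T(N,D)$ on pure noise. For $D\le m$, put $N=(mq^{\lceil m/D\rceil})^8$. Then LWE can be decided with advantage $2/3-o(1)$ in time $O(T(N,D))+Nm^{O(1)}$.*

Take $D=\lceil\sqrt m\rceil$, so that $\log N=O(\sqrt m\log m)$. A bound $T=N^{O(1)}(D\log N)^{O(D)}$ would solve LWE in time $2^{O(\sqrt m\log m)}$. Even $T=N^{o(D/\log D)}(D\log N)^{O(D)}$ would give time $2^{o(m)}$. On the same pure noise, Theorem 4 finds the optimum with probability $1-1/N$ in expected time $N(D\log N)^{O(D)}$.

## 4 Summary, discussion and future work

Under any fixed amount of Gaussian feature noise, an exactly optimal linear classifier can be found in linear time in every fixed dimension. Under standard hypotheses, a dimension-dependent exponent returns if the noise is polynomially small, or if the answer must be guaranteed on every input.

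The result has clear limits. It does not improve the worst-case bound $O(N^D)$. Its constants and logarithmic factors are large and have not been optimized. We report no experiments, and we do not claim that SCR with these constants beats ICE at practical sample sizes.

Corollary 2 covers only boundaries in graph form. A general quadric can degenerate into a thin slab in any position, and disagreement between such classifiers is no longer described by a norm. The smoothed complexity of general hypersurface classification remains open. So does the question of whether $N\sigma^{1-D}$ can be improved to $N+\sigma^{-D}$.

## References

- B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
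- R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- A. Blum, J. Dunagan. Smoothed analysis of the perceptron algorithm for linear programming. *SODA*, 2002.
- Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.
- T. M. Chan. Low-dimensional linear programming with violations. *SIAM J. Comput.*, 2005.
- G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. arXiv:2407.00966, 2024.
- T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.
- I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*, 2023.
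- D. Dobkin, D. Eppstein, D. Mitchell. Computing the discrepancy with applications to supersampling patterns. *ACM Trans. Graph.*, 1996.
- H. Edelsbrunner, J. O'Rourke, R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.*, 1986.
- P. Giannopoulos, C. Knauer, G. Rote. The parameterized complexity of some geometric problems in unbounded dimension. *IWPEC*, 2009.
- J.-B. Grill, M. Valko, R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.
- A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. *FOCS*, 2022.
- X. He, M. A. Little. An efficient, provably optimal algorithm for the 0-1 loss linear classification problem. arXiv:2306.12344, 2023.
- D. S. Johnson, F. P. Preparata. The densest hemisphere problem. *Theor. Comput. Sci.*, 1978.
- D. Kane, A. Klivans, R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. *COLT*, 2013.
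- C. F. Manski. Maximum score estimation of the stochastic utility model of choice. *J. Econometrics*, 1975.
- M. Matheny, J. M. Phillips. Approximate maximum halfspace discrepancy. *ISAAC*, 2021.
- J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.*, 1995.
- K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- A. Munteanu, S. Omlor, J. M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.
- T. Nguyen, S. Sanner. Algorithms for direct 0-1 loss optimization in binary classification. *ICML*, 2013.
- A. M. Odlyzko. Search for the maximum of a random walk. *Random Struct. Algorithms*, 1995.
- H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.
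- J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symb. Comput.*, 1992.
- D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.
- S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.
- V. Vapnik. *The Nature of Statistical Learning Theory*. Springer, 1999.

## Appendix A: Proofs

We use three standard facts.

- *Chernoff bounds.* If $Z$ is a sum of independent indicators, then $\Pr(Z\ge y)\le e^{2\mathbb EZ-y}$ and $\Pr(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$.
- *Bernstein's inequality.* Consider independent centred variables, each bounded in absolute value by $b$, with total variance at most $V$. Their sum exceeds $\sqrt{2V\Lambda}+b\Lambda$ in absolute value with probability at most $2e^{-\Lambda}$.
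- *Real feasibility* (Renegar, 1992). Whether $m$ polynomial inequalities of degree at most $\delta\ge2$ in $d$ real variables have a common solution can be decided in $(m\delta)^{O(d)}$ real-number operations.

### A.1 Proof of Lemma 1

We use the determinant-doubling argument for barycentric spanners (Awerbuch and Kleinberg, 2008). Define the norm $\|z\|_*=\Delta(z)+\|z\|_1$. Start from $b_j=e_j/\|e_j\|_*$, so that $|\det B|\ge(2N)^{-d}$. Let $\Gamma$ be the set of $\alpha\in\frac1{2d}\mathbb Z^d$ with $\|\alpha\|_\infty=1$.

While some $\alpha\in\Gamma$ has $\|B\alpha\|_*\le1/2$, choose $j$ with $|\alpha_j|=1$ and replace $b_j$ by $B\alpha/\|B\alpha\|_*$. Each replacement at least doubles $|\det B|$. Throughout, $\|b_j\|_2\le\|b_j\|_*=1$, so $|\det B|\le1$. There are therefore at most $d\log(2N)$ replacements. Since $|\Gamma|\le(4d+1)^d$, the time bound follows.

Every $\alpha$ with $\|\alpha\|_\infty=1$ is within $1/(4d)$, in each coordinate, of a point of $\Gamma$. At termination this gives $\|B\alpha\|_*\ge1/2-1/4$, which is the third inequality of (3). The first is the triangle inequality. The second is $\sum_n\gamma_n=\sum_j\Delta(b_j)\le d$. ∎

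### A.2 Proof of Lemma 2

Since $|\pi_j|\le1$ on $[-1,1]$, we have $|\mathcal K|\le\Lambda^2/2$ on $[-1,1]^2$. By orthogonality, $\int_{-1}^1\mathcal K(t,s)q_n(t)\,dt=q_n(s)$. Hence (1) gives, for $|s|\le1$,

$$|\mathbb E\,\mathcal K(t_n,s)-p_n(s)|\le(\Lambda^2+1)/\sqrt N\le2\Lambda^2/\sqrt N. \tag{5}$$

Put $F=L-S$ and fix $w,w'\in W$. Let $a_n=|v_n\cdot(w-w')|\le2/3$ and $a=\sum_na_n\le N$. Write $F(w)-F(w')=\sum_nX_n$, where $X_n$ is the contribution of item $n$.

The indicator part of $X_n$ has expectation $l_n\int_{v_n\cdot w'}^{v_n\cdot w}p_n$. So (5) gives

$$\Big|\sum_n\mathbb EX_n\Big|\le2\Lambda^2a/\sqrt N\le2\Lambda^2\sqrt a.$$

The indicator part is nonzero with probability at most $2a_n$. The surrogate part has absolute value at most $\Lambda^2a_n/2$. Thus

$$|X_n|\le\Lambda^2/2,\qquad\mathbb EX_n^2\le4a_n+\Lambda^4a_n^2/2\le\Lambda^4a_n/2.$$

By Bernstein's inequality, except with probability $2e^{-\Lambda}$,

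$$|F(w)-F(w')|\le(2\Lambda^2+\Lambda^{5/2})\sqrt{\Delta(w-w')}+\Lambda^3. \tag{6}$$

For a unit cell $Q$ we have $\mathbb E|C_Q|\le4\sum_n\gamma_n\le4d$, so $\Pr(|C_Q|>2\Lambda)\le e^{8d-2\Lambda}\le e^{-\Lambda}$.

Take a union bound over all unit cells, and over all pairs $(w_Q,w_{Q'})$ with $Q,Q'$ unit cells. By (4), claim 2 and all these instances of (6) hold except with probability $3e^{\Lambda/4-\Lambda}\le e^{-\Lambda/2}$. Assume that they hold.

If $w$ lies in a unit cell $Q$, then $|L(w)-L(w_Q)|\le2\Lambda$ and $|S(w)-S(w_Q)|\le d\Lambda^2/2$. So $|F(w)-F(w_Q)|\le\Lambda^3$.

Now let $w,w'$ lie in a cell $P$ of size $r$, and choose unit subcells $Q\ni w$ and $Q'\ni w'$ of $P$. By (3), $\Delta(w_Q-w_{Q'})\le dr\le\Lambda r$. So (6) bounds $|F(w_Q)-F(w_{Q'})|$ by $3\Lambda^3\sqrt r$. Adding the three terms proves claim 1. ∎

### A.3 Proof of Theorem 1

Call a cell *good* if it satisfies the inequality in the theorem. Put

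$$\rho=\Lambda^{14}r,\qquad\varepsilon=\Lambda^{-2}\rho^{-1/2},\qquad\mu=\varepsilon\rho=\Lambda^5\sqrt r.$$

For a cell $P$ of size $r$, let $A_P$ be the set of offset vectors $t$ for which every minimizer $w^*$ of the loss on $W$ has $|w^*-w_P|_B<\rho$. We will prove

$$\Pr(P\text{ is good})\le e\cdot\Pr(t\in A_P)+2e^{-\Lambda/2}. \tag{7}$$

This suffices. Each $t$ belongs to $A_P$ for at most $(2\rho/r+2)^d\le(3\Lambda^{14})^d$ cells $P$, because the cubes of these cells all meet one cube of side $2\rho$. Summing (7) over $P$ and using (4) bounds the expected number of good cells by $e(3\Lambda^{14})^d+1\le\Lambda^{15d}$.

**Step 1: reflect some items.** Fix $P$, write $c=w_P$, and define

$$s_n=l_n(t_n-v_n\cdot c),\qquad u_n(w)=l_n\,v_n\cdot(w-c),\qquad h_n=\min\{2/3,\;\rho\gamma_n\}.$$

Item $n$ is misclassified by $w$ exactly when $s_n\le u_n(w)$. Since $|v_n\cdot c|\le1/3$, the density $f_n$ of $s_n$ lies between $1/8$ and $2$ on $[-2/3,2/3]$.

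Mark each item independently with probability $\varepsilon$. Let $I$ be the set of marked items with $-h_n\le s_n<0$. For $n\in I$, replace $s_n$ by $-s_n$. Let $t'$ be the resulting offsets and $L'$ their loss.

For $n\in I$, the reflection removes an error at $w$ if $u_n(w)\in[-|s_n|,|s_n|)$, and changes nothing otherwise. Therefore

$$L'(w)=L(w)-|I|+Z(w),\qquad Z(w)=\#\{n\in I:u_n(w)\notin[-|s_n|,|s_n|)\}. \tag{8}$$

**Step 2: $Z$ is small on $P$.** For $w\in P$ we have $|u_n(w)|\le r\gamma_n$, so

$$Z(w)\le Z_0:=\#\{n\in I:|s_n|\le r\gamma_n\}.$$

Here $\mathbb EZ_0\le2\varepsilon rd=2d\mu\Lambda^{-14}$. Thus $\Pr(Z_0\ge\mu/256)\le e^{-\mu/512}\le e^{-\Lambda}$.

**Step 3: $Z$ is large far from $P$.** Let $\mathcal Q$ be the set of unit cells that contain a point $\tilde w$ with $|\tilde w-c|_B=\rho$. For $Q\in\mathcal Q$, put $a_{n,Q}=\min_{w\in Q}|u_n(w)|$. For any such $\tilde w\in Q$, (3) gives

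$$|u_n(\tilde w)|-\gamma_n\le a_{n,Q}\le|u_n(\tilde w)|\le h_n.$$

Since $\|\tilde w-c\|_1\le2d$, it also gives

$$\sum_na_{n,Q}\ge\Delta(\tilde w-c)-d\ge\rho/4-3d\ge\rho/8.$$

So $Z_Q:=\#\{n\in I:|s_n|<a_{n,Q}\}$ is a sum of independent indicators with mean at least $\mu/64$. Thus $\Pr(Z_Q\le\mu/128)\le e^{-\mu/512}\le e^{-\Lambda}$.

Call $w'\in W$ *far* if $|w'-c|_B\ge\rho$. The segment from $c$ to a far point $w'$ lies in $W$ and contains a point $\tilde w$ at distance exactly $\rho$. This point lies in some $Q\in\mathcal Q$, and $|u_n(w')|\ge|u_n(\tilde w)|\ge a_{n,Q}$ for all $n$. Hence $Z(w')\ge Z_Q$.

Combine Steps 2 and 3 by a union bound, using (4). Except with probability $e^{-\Lambda/2}$, all $w\in P$ and all far $w'$ satisfy

$$Z(w')-Z(w)>\mu/256\ge\Lambda^4\sqrt r.$$

If in addition $P$ is good, let $w$ minimize $L$ on $P$. Then (8) gives $L'(w')>L'(w)$ for every far $w'$. Therefore

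$$\Pr(P\text{ is good})\le\Pr(t'\in A_P)+e^{-\Lambda/2}. \tag{9}$$

**Step 4: the reflection barely changes the law.** The new offsets are independent. The density of the new $s_n$ is $(1+\xi_n)f_n$, where

$$\xi_n(s)=\begin{cases}-\varepsilon,&-h_n\le s<0,\\ \varepsilon f_n(-s)/f_n(s),&0<s\le h_n,\\ 0,&\text{otherwise.}\end{cases}$$

Under the original law, $\mathbb E\xi_n=0$, $|\xi_n|\le16\varepsilon\le1/\Lambda$, and $\mathbb E\xi_n^2\le1024\,\varepsilon^2h_n$.

Let $\mathcal R=\prod_n(1+\xi_n)$ be the likelihood ratio of $t'$ to $t$. We use $(1+\xi)^\Lambda\le e^{\Lambda\xi}\le1+\Lambda\xi+\Lambda^2\xi^2$ for $|\Lambda\xi|\le1$, together with $\sum_nh_n\le\rho d$. This gives

$$\mathbb E\mathcal R^\Lambda\le\exp(1024\,\Lambda^2\varepsilon^2\rho d)=\exp(1024\,d/\Lambda^2)\le e.$$

Splitting according to whether $\mathcal R\le e$, we obtain

$$\Pr(t'\in A_P)=\mathbb E[\mathcal R\,\mathbf 1_{A_P}(t)]\le e\cdot\Pr(t\in A_P)+e^{1-\Lambda}\,\mathbb E\mathcal R^\Lambda\le e\cdot\Pr(t\in A_P)+e^{2-\Lambda}.$$

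Together with (9), this proves (7). ∎

### A.4 Proof of Theorem 2

**Correctness.** Put $\theta_r=6\Lambda^3\sqrt r$ and $L^*=\min_WL$. On the event of Lemma 2, the score of a cell of size $r$ is within $5\Lambda^3\sqrt r+1$ of its minimum loss. We need only

$$|\operatorname{score}(P)-\min_PL|\le\theta_r. \tag{10}$$

A cell containing a minimizer has score at most $L^*+\theta_r$, and every cell has score at least $L^*-\theta_r$. So step 3 never deletes a cell containing a minimizer. Such a cell reaches step 5, and its conflict list has at most $2\Lambda$ items.

**Number of cells.** On the same event, a cell that survives step 3 has

$$\min_PL\le L^*+4\theta_r\le L^*+\Lambda^4\sqrt r.$$

So it is one of the cells counted by Theorem 1. Each survivor has at most $2^d$ subcells, there are at most $2^d$ initial cells, and there are at most $\Lambda$ sizes. The complement of the event contributes at most $e^{\Lambda/8}e^{-\Lambda/2}$ to the expected count. The expected total is $\Lambda^{O(d)}$.

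**Cost of a cell.** The coefficients of $S$ take time $(M+1)\Lambda^{O(d)}$. To test whether a cell is nonempty and find a vertex, try all $d$-subsets of its $4d$ constraints. Since $|S|\le N\Lambda^2$ on $W$, bisection finds $s_P$ with $O(\Lambda)$ feasibility tests, each costing $\Lambda^{O(d)}$.

For step 5, let $A\subseteq C_P$ be the set of conflict items classified correctly by some minimizer of $L$ on $P$. Consider the linear program

$$\max\{y:\ w\in P,\ y\le1,\ l_n(t_n-v_n\cdot w)\ge y\text{ for }n\in A\}.$$

Its value is positive and is attained at a vertex. The $w$-part of that vertex minimizes $L$ on $P$. The vertex is determined by $d+1$ constraints from a list of at most $2\Lambda+4d+1$, and this list does not depend on $A$. So it suffices to try all such subsets and evaluate $L$ at the solutions that lie in $P$. This takes $\Lambda^{O(d)}$ evaluations. ∎

### A.5 Proof of Theorem 3

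Put $m=\lceil6d/\tau\rceil$. Choose the least integer $\Lambda$ satisfying (2) and $m^de^{-\Lambda/2}\le\beta$. Divide $[-1,1]^d$ into $m^d$ equal closed boxes. In the box with centre $c$, write $w=c+z/m$ with $z\in W$, and set

$$t_n=\frac2\tau(y_n-u_n\cdot c),\qquad v_n=\frac{2u_n}{\tau m},\qquad J=\{n:|t_n|\le1\}.$$

Then $\|v_n\|_1\le1/3$ and $y_n-u_n\cdot w=\frac\tau2(t_n-v_n\cdot z)$. Items outside $J$ contribute a constant to the loss on this box. Run SCR on $J$, add this constant, and return the best result over all boxes.

Fix a box and condition on $J$. The event that $J$ equals a given set is a product event, so the offsets remain independent. For $n\in J$, the density of $t_n$ is $p_n/(2\bar p_n)$, evaluated at the corresponding point of the window $[u_n\cdot c-\tau/2,\,u_n\cdot c+\tau/2]$. Here $\bar p_n$ is the mean of $p_n$ over the window.

Call $J$ *admissible* if the window of every $n\in J$ contains a regular point of $p_n$. This is a property of the set $J$ alone. A window containing a regular point $y$ lies in $[y-\tau,y+\tau]$, so $\bar p_n\in[p_n(y)/2,\,2p_n(y)]$, and (1) follows. Theorem 2 therefore applies conditionally on each admissible $J$.

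On $\mathcal G$, the set $J$ is admissible for every box. Summing over the boxes gives the error bound and the first time bound. The worst-case bound follows from (4).

Finally, suppose each $u_n$ ends in $1$. Consider a column of $m$ boxes differing only in the last coordinate. An item belongs to $J$ for at most $\tau m/2+1\le3d+2$ consecutive boxes of the column, and its loss is constant on either side of this range. Binary search and prefix sums produce all sets $J$ and all constants for the column in time $(N+m)\Lambda^{O(1)}$. Also $\sum(|J|+1)=O(dN+m)$ over the column. Multiplying by the $m^{d-1}$ columns gives the second time bound. ∎

### A.6 Proof of Theorem 4

Put $\lambda=\lceil\sqrt{2\ln(4DN^{D+1}/\beta)}\,\rceil$ and $R=1+\lambda$. Let $\mathcal G_0$ be the event that every coordinate of every $g_n$ has absolute value at most $\lambda$. Its complement has probability at most $\beta N^{-D}/2$. On $\mathcal G_0$ all points lie in $[-R,R]^D$. If some point lies outside this cube, the algorithm stops with an arbitrary answer.

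**Reduction to Theorem 3.** Either a constant classifier is optimal, or an optimal hyperplane meets the cube. In the second case, divide its equation by the largest absolute value of a feature coefficient. It takes the form

$$\pm\Big(x_j-\sum_{i\ne j}\omega_ix_i-\omega_0\Big),\qquad|\omega_i|\le1,\quad|\omega_0|\le DR.$$

For each of the $2D$ choices of $j$ and sign, condition on all data coordinates other than the $j$th. Apply Theorem 3 with $d=D$, labels $\pm l_n$, error parameter $\beta/(4D)$, and

$$y_n=\frac{x_{nj}}{DR},\qquad u_n=\Big(\big(\tfrac{x_{ni}}{DR}\big)_{i\ne j},\,1\Big),\qquad w=\Big((\omega_i)_{i\ne j},\,\tfrac{\omega_0}{DR}\Big).$$

Return the best of these $2D$ answers and the two constant classifiers.

**Regularity.** The density $p$ of $y_n$ is Gaussian with standard deviation $\sigma'=\sigma/(DR)$. If $y$ lies $g$ standard deviations from the mean, then

$$p(y+\sigma'\zeta)/p(y)=\exp(-g\zeta-\zeta^2/2).$$

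For $|g|\le\lambda$ and complex $|\zeta|\le1/(2\lambda)$, the exponent has modulus at most $5/8<\ln2$. So the ratio has modulus between $1/2$ and $2$. By Cauchy's estimate, its Taylor polynomial of degree $k$ has error at most $2^{1-k}$ for $|\zeta|\le1/(4\lambda)$.

Thus on $\mathcal G_0$ every $y_n$ is $(\tau,k)$-regular, with $\tau=\sigma'/(4\lambda)$ and $k=\lceil\log N\rceil+1$. The total error probability is at most $\beta$.

Both $\sigma/\tau$ and $\Lambda$ are $(D\log(N/\beta))^{O(1)}$. Since $1/\sigma\le N$, the second value of $T_0$ in Theorem 3 is within the stated bound. The complement of $\mathcal G_0$ adds at most $T_0$ per call to the expected time. This proves the first assertion.

**Linear time.** Fix $D$, $\sigma$ and $c$. Then $R$, $1/\tau$, $\Lambda$ and the number of boxes are all $\tilde O(1)$. We show that, after one pass over the data, each access to the data takes sublinear time.

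Let $\nu=N^{-1/(2D)}$. Divide $[-R,R]^D$ into $\tilde O(\sqrt N)$ equal cubical bins of side between $\nu/2$ and $\nu$. For each bin and label, store the list of its points. Store also the sums, over these points, of all monomials of degree at most $2D$ in the displacement from the bin centre. This takes $O(N)$ time.

Each bin has expected load at most $N(\nu/\sigma)^D=O(\sqrt N)$. So all loads are $O(\sqrt N)$ except with probability $e^{-\Omega(\sqrt N)}$. That event contributes $o(1)$ to the expected time, because the worst-case time is polynomial. Otherwise any hyperplane meets $\tilde O(\nu^{1-D})$ bins, which hold $\tilde O(\nu N)$ points.

Consider a region cut out by $O(1)$ open or closed halfspaces. We can sum any affine function over the points of a given label in that region in time $\tilde O(\nu N)$. For bins inside the region we use the stored sums, and for bins that meet a bounding hyperplane we use the lists. Reporting these points costs the same, plus the size of the output.

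In each box, $t_n$ and $v_n$ are affine functions of $x_n$, and $J$ is the set of points in a slab. So $O(1)$ such queries give the constant from items outside $J$, any value $L(z)$, and any value $\Delta(z)$. After splitting by the signs of the $v_n\cdot b_j$, they also give $|C_P|$, and $C_P$ itself when $|C_P|\le2\Lambda$.

It remains to form the surrogate. Write $S(z)=\sum_{n\in J}l_n\Psi(x_n,z)$, where $\Psi$ is a polynomial. For $x$ in both the cube and the slab, and $z\in W$, all arguments of the Legendre polynomials lie in $[-1,1]$. By Markov's inequality for polynomials, the $x$-derivatives of $\Psi$ of order $2D+1$ are $\tilde O(1)$ there.

On each bin inside the slab, replace $\Psi$ by its Taylor polynomial in $x$ of degree $2D$ and use the stored sums. Treat the remaining points of $J$ individually. In time $\tilde O(\nu N)$ this yields a polynomial $\tilde S$ of degree at most $\Lambda$ such that, for large $N$,

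$$\max_W|\tilde S-S|=\tilde O(N\nu^{2D+1})=\tilde O(\nu)\le1.$$

Scores computed from $\tilde S$ have error at most $5\Lambda^3\sqrt r+3\le\theta_r$. So (10), and with it the proof of Theorem 2, is unaffected.

The expected number of data accesses and the expected amount of other work are $\tilde O(1)$. The expected total time is $O(N)+\tilde O(N^{1-1/(2D)})=O(N)$. ∎

### A.7 Proofs of the corollaries

**Corollary 1.** Choose $R=O(\log N)$ so that all points lie in $[-R,R]^D$ except with probability $N^{-D-1}/2$. Use the reduction in A.6, conditioning also on the labels. The conditional density $p$ of $y_n$ is proportional to $e^{-V_\pm}$ along a line. So within distance $1$ of any value $y$ arising from the cube, $|p^{(i)}|\le Ap$ for $1\le i\le s$, where $1\le A=\tilde O(1)$.

Take $\tau=N^{-1/(2s)}/(2A)$. On $[y-\tau,y+\tau]$, the density stays within a factor $e^{1/2}<2$ of $p(y)$. Its Taylor polynomial of degree $s-1$ has error at most $2Ap(y)\tau^s\le p(y)/\sqrt N$. So $y$ is $(\tau,s-1)$-regular, and the second bound of Theorem 3 applies. ∎

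**Corollary 2.** For part 1, let $y_n=x_{nD}/R^K$, and let $u_n$ list the monomials of degree at most $K$ in the other coordinates, divided by $R^K$. Here $d=G$, and we try both signs.

For part 2, give all points the label $+1$ and use the $2D$ cases of A.6 without the intercept. Here $d=D-1$.

In both parts, choose $\lambda=O(\sqrt{\log N})$ so that $\mathcal G_0$ fails with probability at most $N^{-d-1}/2$. The regularity calculation of A.6 gives $1/\tau=\tilde O(1/\sigma)$, and the first bound of Theorem 3 applies. ∎

### A.8 Proof of Theorem 5

Take a graph on $\{1,\dots,m\}$ with at least one edge, and let $2\le k\le m$. Write points of $\mathbb R^{k+1}$ as $(x',y)$. Put

$$\iota=\frac1{8m},\qquad H=2m,\qquad\zeta=\frac{\iota}{6kH},\qquad\sigma=\frac{\zeta}{3m^3}=\frac1{288km^5}.$$

Define *sites* $p\in\mathbb R^k$ with sets of integers $A_p$ by

$$A_0=\{0\},\qquad A_{e_i}=\{1,\dots,m\},\qquad A_{e_i+me_j}=\{a+mb:\{a,b\}\text{ is an edge}\}\quad(i<j).$$

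For each site $p$ and each $c\in A_p$, create a *pair*: a positive point $(p,c+\iota)$ and a negative point $(p,c-\iota)$. For each $p\in\{0,e_1,\dots,e_k\}$, add $1/\sigma$ copies of a positive *anchor* $(p,H)$ and of a negative anchor $(p,-H)$. Let $\Pi<1/\sigma$ be the number of pairs and $\Sigma$ the number of sites.

Dividing by $3m^2$ puts all points in the unit cube. Perturb them there with standard deviation $\sigma$. We have $1/\sigma\le N\le m^{O(1)}$. In the original scale, with probability $1-o(1)$, no coordinate moves by more than $\zeta$. We claim that, in this event, the optimal loss is at most $\Pi-\Sigma$ exactly when the graph has a $k$-clique.

Given a clique $c_1,\dots,c_k$, use the affine function $y-\sum_ic_ix'_i$. The perturbation changes its values by at most $\zeta(1+km)<\iota$. It classifies all anchors correctly, and both points of one pair at each site. Every other pair gives one error. The loss is $\Pi-\Sigma$.

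Conversely, suppose $wy-\ell(x')$ has loss at most $\Pi-\Sigma$, where $\ell(x')=\omega_0+\sum_i\omega_ix'_i$. Put $A=|w|+\sum_{i\ge1}|\omega_i|$. Some copy of each anchor is classified correctly, so

$$|\omega_0|<wH+\zeta A,\qquad|\omega_0+\omega_i|<wH+\zeta A.$$

Hence $|\omega_i|<2(wH+\zeta A)$. If $w\le0$, these inequalities give $A<(2k+1)\zeta A$, which is impossible. So scale to $w=1$. Then $A<1+2kH+2k\zeta A$, whence $A\le6kH$ and $\zeta A\le\iota$.

A pair $(p,c)$ with no error must therefore satisfy $|\ell(p)-c|<2\iota$. Each site has at most one such pair, and the loss bound forces each site to have one. Call its value $c_p$. Since $\ell(e_i+me_j)=\ell(e_i)+m\ell(e_j)-m\ell(0)$,

$$|c_{e_i+me_j}-c_{e_i}-mc_{e_j}|<2\iota(2+2m)\le1.$$

The left side is an integer, so it is zero. A representation $a+mb$ with $1\le a\le m$ is unique. Thus every $\{c_{e_i},c_{e_j}\}$ is an edge, which proves the claim.

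Run the assumed algorithm for ten times its expected time bound, and evaluate its answer. This decides $k$-Clique with probability at least $0.8-o(1)$. ∎

### A.9 Proof of Theorem 6

The construction adapts the exchange of dimension for modulus (Brakerski et al., 2013) and the passage to Gaussian samples (Gupte et al., 2022). Periodic labels were used to prove hardness of agnostic learning by Diakonikolas et al. (2023) and Tiegel (2023).

**Construction.** Put $\kappa=\lceil m/D\rceil$ and $U=mq^\kappa$, so that $N=U^8$. Transform each of $N$ samples $(a,b)$ independently, as follows.

Pad $a$ with uniform entries, and $s$ with zeros, to $D\times\kappa$ arrays. With $a_{ij}\in\{0,\dots,q-1\}$ and $\theta_i$ uniform in $[0,1)$, set

$$z_i=\sum_{j=1}^\kappa a_{ij}q^{-j}+q^{-\kappa}\theta_i.$$

Then $z$ is uniform in $[0,1)^D$. Let $x_i=(z_i+j)/m$, where $j\in\mathbb Z$ is drawn with probability proportional to $\exp(-(z_i+j)^2/(2m^2))$. Using fresh randomness, draw a label $l\in\{-1,1\}$ with mean $\cos(2\pi b/q)$.

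Let $\varphi$ be the standard Gaussian density. The density of $x_i$ is $\varphi(x)/\vartheta(mx)$, where by Poisson summation

$$\vartheta(z)=\frac1m\sum_{j\in\mathbb Z}\varphi\Big(\frac{z+j}m\Big)=1+O(e^{-2\pi^2m^2}).$$

Since $\log(ND)=O(m\log m)$, the $N$ points are jointly within total variation distance $o(1)$ of independent standard Gaussians.

Set $\eta_0=1/(144U^2)$ and $E_0=N(1/2-\eta_0/4)$.

**Uniform samples.** The labels are fair coins independent of the points, so the dataset is within $o(1)$ of pure noise. The optimal loss is attained by one of at most $2N^D$ linear dichotomies (Cover, 1965). By Hoeffding's inequality, it exceeds $E_0$ except with probability $2N^De^{-N\eta_0^2/8}$. This is $o(1)$, because $N\eta_0^2=\Omega(U^4)$ and $D\ln N\le8U\ln U$.

**LWE samples.** Let $s^*_i=\sum_js_{ij}q^{j-1}$, so that $\|s^*\|_1\le q^\kappa/100$. Modulo $1$, the number $q^{j-1}z_i$ differs from $a_{ij}/q$ by less than $1/q$. Hence

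$$b/q\equiv s^*\cdot z+e'\pmod1,\qquad\Pr(|e'|\le1/50)\ge0.99.$$

Put $Y=2\pi m\,s^*\cdot x$. Then $Y\equiv2\pi s^*\cdot z\pmod{2\pi}$ and $\mathbb EY^2\le U^2$. Every centred Gaussian $Y_0$ has $\mathbb E\cos^2Y_0\ge1/2$. So for large $m$,

$$\mathbb E[l\cos Y]=\mathbb E[\cos(Y+2\pi e')\cos Y]\ge\tfrac12-o(1)-\tfrac{2\pi}{50}-0.02\ge\tfrac13.$$

Let $\eta$ be the supremum of $\mathbb E[l\,h(x)]$ over linear classifiers $h$, constants included. Then $|\mathbb El|\le\eta$, and $|\mathbb E[l\,\mathbf 1_{\mathcal H}(x)]|\le\eta$ for every halfspace $\mathcal H$. Now use

$$\cos Y=1-\int_0^\infty\sin y\;\mathbf 1[|Y|>y]\,dy$$

together with Chebyshev's inequality:

$$\tfrac13\le\eta+\int_0^\infty\min\{2\eta,\,U^2/y^2\}\,dy=\eta+2U\sqrt{2\eta}<4U\sqrt\eta.$$

Thus $\eta>\eta_0$, and some fixed classifier has error probability below $(1-\eta_0)/2$. By Hoeffding's inequality, the optimal loss is at most $E_0$ with probability $1-o(1)$.

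**The distinguisher.** Run the always-correct algorithm for $3T(N,D)$ steps. Answer "uniform" exactly when it halts with a classifier whose loss exceeds $E_0$. On uniform samples this happens with probability at least $2/3-o(1)$, by Markov's inequality. On LWE samples it happens with probability $o(1)$, because any classifier the algorithm returns is optimal. ∎
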